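# Clustering from pairwise distances: Instance-wise limits and universal exact recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering method built from radial kernels sees the data only through their pairwise distances, whatever its bandwidths, weights and normalization. We ask which Gaussian mixtures can be clustered from these distances, and whether one method can handle all of them. The number of clusters is fixed and their proportions are bounded below. The dimension, centers and covariance matrices are arbitrary.

We construct a single procedure with the following guarantee. If some distance-based method, possibly tailored to the mixture, recovers the clusters exactly with high probability from $n$ observations, then our procedure does so from $n^2\operatorname{polylog}(n)$ observations. The exponent $2$ is optimal. A second version runs in polynomial time and uses $\operatorname{poly}(n)$ observations, independently of the dimension. For two clusters, we give an explicit divergence, evaluated at an intrinsic bandwidth, that determines the sample complexity of every mixture up to a polynomial.

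## 1 Introduction

High-dimensional clusters can differ in location, spread or shape, and these differences can occur at unrelated scales. Kernel spectral clustering tries to expose them through the leading eigenvectors of a matrix with entries $f(\|x_i-x_j\|)$. Lin, Pan, Zhang and Zhou [1] showed that a sum of Gaussian kernels with quantile-based bandwidths achieves exact recovery for a class of multi-scale mixtures. Their theorem assumes separated scales, suitable quantile levels, a population eigengap and a separated population embedding. Their population kernel depends only on the mean squared distances
$$\theta_{k\ell}=\|\mu_k-\mu_\ell\|^2+\operatorname{Tr}\Sigma_k+\operatorname{Tr}\Sigma_\ell .$$

When such conditions fail, one would like to know whether a better kernel or tuning rule could succeed. We therefore compare, for each individual mixture, with the best of *all* procedures that use only pairwise distances. This benchmark includes every radial multi-kernel method with oracle bandwidths, weights and embedding dimension.

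We obtain three results. First, one procedure matches the benchmark on every Gaussian mixture after the sample size is squared, up to logarithms. It does so in polynomial time after the sample size is raised to a fixed power (Theorem 3.2).

Second, the square is unavoidable, even with unlimited computation and access to the coordinates (Theorem 3.3).

Third, we characterize the pairs of Gaussians that can be clustered from polynomially many observations (Theorem 2.4 and Corollary 3.4).

The main difficulty is the following. The distances from a point $x$ to a few landmarks are equivalent to a linear projection of $x$, which is Gaussian, together with $\|x\|^2$, which is not. The last coordinate may carry all the useful information, hidden under fluctuations that must first be regressed out. Our structural result, Theorem 2.3, reduces its contribution to one number per cluster: the variance that the landmarks leave unexplained.

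### 1.1 Organization

Section 2 describes what distances reveal about a mixture. Section 3 gives the algorithm, its guarantee and the matching lower bound. The proofs occupy Appendices A–E.

### 1.2 Related works

High-dimensional kernel matrices and their use for clustering are analyzed in [1–6]; in particular, [5] treats clusters that differ in covariance shape. These works study prescribed families of kernels.

A second line of work concerns minimax limits. Sharp thresholds are known for isotropic mixtures [7, 8]. Unequal covariances are treated in [9] in low dimension, and in [10] in high dimension under conditions on the centers and the covariance spectra. Our lower bounds on distance-based procedures hold for each mixture separately, and our upper bounds need no such conditions. In exchange, we do not obtain sharp constants.

Arbitrary mixtures of a fixed number of Gaussians can be learned with resources polynomial in the ambient dimension [11–13]. We use [12, 13] as subroutines, and replace the dimension by the mixture's own sample complexity, which can be arbitrarily smaller.

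Competing with the best symmetric procedure tailored to an instance is an idea of Acharya et al. [15], who studied discrete distributions under relabeling. We know of no earlier result of this kind for Gaussian mixtures with arbitrary covariances.

Several of our tools also have precedents. Landmark embeddings are the Nyström method [16]. Imputing the diagonal of a Gram matrix from its other entries underlies heteroskedastic PCA [17]. Conditioning on a random number of observations is borrowed from correlation rounding [18], and our trace-decrement step resembles adaptive sampling [19]. Regularized covariance statistics appear in kernel testing [20].

### 1.3 Notations

For densities $\nu,\nu'$, the *overlap*, *affinity* and *Bhattacharyya distance* are
$$\operatorname{ov}=\int\min(\nu,\nu'),\qquad \rho=\int\sqrt{\nu\nu'},\qquad \operatorname{Bh}=-\log\rho .$$
They satisfy $\rho^2/2\le\operatorname{ov}\le\rho$. Overlap and affinity cannot increase when more is observed. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The *second moment* of a random vector $X$ is $\mathbb EXX^\top$. Unless stated otherwise, positive constants $c,C$ depend only on the parameters $m,w_0$ below, and may change between occurrences.

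## 2 Information carried by pairwise distances

The following model is assumed throughout.

**Assumption 1 (Gaussian mixture).** The pairs $(x_i,\pi(i))$ are i.i.d. The label $\pi(i)$ equals $k\in\{1,\dots,m\}$ with probability $w_k\ge w_0$, and then $x_i\sim P_k=\mathrm N(\mu_k,\Sigma_k)$ on $\mathbb R^p$, with $\Sigma_k\succ0$. Only $m\ge2$ and $w_0>0$ are fixed.

A *distance-based procedure* is a possibly randomized map from $(\|x_i-x_j\|)_{i,j}$ to a partition of the observations.

**Definition 2.1 (benchmarks).** For a given mixture, let $\mathcal F_n$ be the infimum, over distance-based procedures on $n$ observations, of the probability of not returning the true partition.

Let $a_1,\dots,a_n$ be i.i.d. *landmarks* from the mixture. Given the landmarks, consider the laws of $(\|x-a_j\|)_{j\le n}$ under $x\sim P_k$ and under $x\sim P_\ell$. Let $\varepsilon_n^{k\ell}$ be their expected overlap, and put $\varepsilon_n=\max_{k\ne\ell}\varepsilon_n^{k\ell}$.

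Thus $\varepsilon_n$ measures the error of an oracle that knows all parameters and all landmark positions. It is nonincreasing in $n$.

**Lemma 2.2.** If $2\le n_0\le n/2$, then $\varepsilon_n\le w_0^{-2}\mathcal F_{n_0}+e^{-w_0n/2}$.

### 2.1 Two mechanisms of separation

Place the origin at $a_1$. At *level* $j$, let $y$ be the orthogonal projection of $x$ onto $\mathcal V_j=\operatorname{span}(a_2,\dots,a_j)$. The distances to the first $j$ landmarks are equivalent to $(y,\|x\|^2)$.

Condition on the landmarks. Under $P_k$, the vector $y$ has a Gaussian density $\nu_k$ on $\mathcal V_j$, and
$$x=\hat x_k(y)+u,\qquad u\sim\mathrm N(0,S_k)\ \text{ independent of } y,$$
where $\hat x_k$ is affine. Put $T_k=\mathbb E_kxx^\top\succeq S_k$. We call $v_k=\operatorname{Tr}S_k$ the *unexplained variance* of cluster $k$.

For a pair $(k,\ell)$, possibly with $k=\ell$, let $\rho$ be the affinity of $\nu_k$ and $\nu_\ell$, and define
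$$R=\sqrt{\nu_k\nu_\ell}/\rho,\qquad \Delta=\hat x_k-\hat x_\ell,\qquad V=\mathbb E_{y\sim R}\,\Delta\Delta^\top,$$
$$T=T_k+T_\ell,\qquad S=S_k+S_\ell,\qquad \tau=\|T^{1/2}S^{1/2}\|_F,\qquad b=\|T^{1/2}S^{1/2}\| .$$
We add the subscript $k\ell$ when needed. Given $D\ge1$, distinct clusters are *adjacent* if $\rho\ge e^{-2D}$. Nonadjacent clusters are already separated by $y$.

**Theorem 2.3 (structure).** There is a constant $C_0$ such that for every $L\ge1$ there is $K=K(L,m,w_0)$ with the following property. Suppose that $D\ge K$, $n\ge D^{10}$ and $\varepsilon_n\le e^{-KD}$. Choose the level $J$ uniformly in $\{n,\dots,2n-1\}$. Then, with probability at least $0.99$, every adjacent pair satisfies
$$\operatorname{Tr}(VT)\le\eta\tau^2,\qquad\text{where }\eta=C_0D/n,\tag{2.1}$$
and
$$|v_k-v_\ell|\ge L(\sqrt D\,\tau+Db)>0.\tag{2.2}$$

By (2.1), adjacent clusters have nearly the same regression function where their projections overlap. By (2.2), their unexplained variances differ by much more than the fluctuation of $\|x\|^2-\|\hat x_k(y)\|^2$ at confidence $1-e^{-D}$.

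### 2.2 An explicit criterion

For two components $P_1,P_2$, put $\mu=\mu_1-\mu_2$ and $\Sigma=\Sigma_1+\Sigma_2+\mu\mu^\top$, so that $\operatorname{Tr}\Sigma=\theta_{12}$. For $n<p$, define the *intrinsic bandwidth* $h=h_n>0$ by
$$\operatorname{Tr}\big[\Sigma^2(\Sigma+hI)^{-2}\big]=n .$$
For $n\ge p$, put $h=0$. With $\Lambda=h^2(\Sigma+hI)^{-1}$, define
$$\mathcal I_n=\operatorname{Bh}\big(\mathrm N(\mu_1,\Sigma_1+\Lambda),\mathrm N(\mu_2,\Sigma_2+\Lambda)\big)+\frac1n\Big(\operatorname{Tr}\big[(\Sigma+hI)^{-1}(\Sigma_1-\Sigma_2)\big]\Big)^2.\tag{2.3}$$
The first term compares the clusters after blurring. The second compares their regularized total variances.

**Theorem 2.4 (criterion).** There is a constant $C$ such that the following hold for all $n,D\ge1$.

(i) If $m=2$ and $\mathcal I_{n'}\le D$ for some $n'\ge CnD$, then $\varepsilon_n\ge e^{-CD}$.

(ii) For any $m$, if $n\ge D$ and $\mathcal I_n\ge CD$, then $\varepsilon^{12}_{n'}\le e^{-D}$ for all $n'\ge Cn^3D$.

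**Remark 2.1 (examples).** Take $\mu=0$ and $n\le p/2$. If $\Sigma_{1,2}=I\pm B$ with $\operatorname{Tr}B=0$ and $\|B\|\le1/2$, then all $\theta_{k\ell}$ coincide, while $\mathcal I_n\asymp n\|B\|_F^2/p$.

Next let $\Sigma_1=\operatorname{diag}(j^{-\beta})$ and $\Sigma_2=(1+\epsilon)\Sigma_1$, with fixed $\beta\in(1/2,1)$ and $0<\epsilon\le1$. A single distance has squared signal-to-noise ratio of order $\epsilon^2p^{2-2\beta}$. The second term of (2.3) is larger by a factor of order $n^{2\beta-1}$. This is the gain from regressing out the leading directions.

## 3 Universal clustering

We need a subroutine that learns a Gaussian mixture in the landmark space.

**Proposition 3.1 (from [12, 13]).** Consider a mixture of at most $m$ Gaussians on $\mathbb R^d$ with weights at least $w_0$, and let $\delta\in(0,1/2)$. At any fixed confidence level, one can output at most $m$ Gaussians such that every component is within total variation distance $\delta$ of an output, and conversely. This can be done

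(a) from $Cd^2(\log(2d)/\delta)^C$ observations, or

(b) in polynomial time, from $d^{O(m)}\delta^{-C}$ observations.

Indeed, [12, Theorem 1.6] takes $d^{O(m)}\epsilon^{-C}$ samples from any law within total variation distance $\epsilon$ of the mixture. In polynomial time it returns weighted Gaussians that match groups of true components, in weight and in total variation, up to $O(\epsilon^{c})$. The unmatched components have total weight $O(\epsilon^c)$. Discarding outputs of weight below $w_0/2$ gives (b).

For (a), the main upper bound of [13] produces a law within $\epsilon$ of the mixture from $\widetilde O(md^2/\epsilon^2)$ observations. Apply [12] to simulated draws from that law. In both cases the confidence can be raised by repetition. As in [12], running time is also polynomial in the bit size of the input.

**Algorithm 1 (universal distance-based clustering).**

*Input:* the distances between $N$ observations; $m$ and $w_0$; a confidence exponent $A\ge1$.

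Set $D=(A+3)\log N$ and $B=\lceil10D\rceil$. Version (a) uses learner (a) and $n=\lfloor\sqrt N/(\log N)^{C}\rfloor$. Version (b) uses learner (b) and $n=\lfloor N^{c/m}\rfloor$, with $c$ an absolute constant. Let $L_0\ge 2$ be a large constant.

Form $B$ disjoint blocks, each made of folds $0,\dots,2m$ of size $N_1=\lfloor N/(B(2m+1))\rfloor$. For each block, perform one *run* of Steps 1–4.

**Step 1 (landmark embedding).** Draw $J$ uniformly in $\{n,\dots,2n-1\}$ and use the first $J$ points of fold $0$ as landmarks. With the origin at $a_1$, polarization gives all inner products. The eigendecomposition of the landmarks' Gram matrix then gives all projections $y_i$.

Delete fold $0$ and put all other observations, inside or outside the block, in one *piece*. In rounds $t=1,\dots,m$, apply Steps 2–4 to each current piece.

**Step 2 (regions).** Run the learner, with $\delta=D^{-2}$, on the projections of the piece's points in fold $2t-1$. For each output $\hat\nu_\alpha$, put
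$$G_\alpha=\{y:\hat\nu_\alpha(y)\ge e^{-D}\max\nolimits_{\alpha'}\hat\nu_{\alpha'}(y)\}.$$

**Step 3 (diagonal imputation).** Split fold $2t$ into consecutive disjoint pairs $(x,x')$. For each $\alpha$, keep the pairs that lie in the piece and have $y,y'\in G_\alpha$. Fit $\langle x,x'\rangle$ by minimum-norm least squares with a function $\hat Q_\alpha(y,y')$ that is affine in each argument. Put
$$f_\alpha(x)=\|x\|^2-\hat Q_\alpha(y,y).$$

**Step 4 (cut).** Delete folds $2t-1$ and $2t$ from the piece. On its remaining points define
$$d(i,j)=\min\{|f_\alpha(x_i)-f_\alpha(x_j)|:\ y_i,y_j\in G_\alpha\},\qquad\min\varnothing=\infty .$$
Let $\lambda\le\infty$ be the longest edge of a minimum spanning tree for $d$. Split the piece into the components of the graph $\{d<\lambda\}$, provided that

- every component has at least $w_0N/4$ points, and
- some point has at least $w_0N/4$ others with $d<\lambda/L_0$.

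Otherwise keep the piece.

**Step 5 (vote).** Join $i$ and $j$ if they end in the same piece in more than $B/2$ runs.

*Output:* the connected components.

**Theorem 3.2 (universal exact recovery).** There are $K$ and $N_0$, depending only on $m,w_0,A$, such that the following holds for either version of Algorithm 1, every $N\ge N_0$ and every mixture. Suppose that
$$\varepsilon_n\le N^{-K},\qquad\text{or}\qquad\mathcal F_{n_0}\le N^{-K}\ \text{ for some }2\le n_0\le n/2 .$$
Then the output is the true partition of all $N$ observations with probability at least $1-N^{-A}$. Version (b) runs in polynomial time.

Thus, if a tailored procedure fails with probability $n_0^{-\omega(1)}$ on $n_0$ observations, then version (a) succeeds on $n_0^2\operatorname{polylog}(n_0)$ observations, and version (b) on $n_0^{O(m)}$. The first exponent is optimal.

**Theorem 3.3 (the square is necessary).** There are absolute constants $c,C$ such that, for every large even $p$, some family of balanced two-component mixtures on $\mathbb R^p$ has both of the following properties.

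(i) Every member satisfies $\mathcal F_{Cp}\le\exp(-c\log^2p)$.

(ii) If $2\le N\le cp^2/\log^8p$, then every procedure on $N$ observations, even one that sees the coordinates, fails with probability greater than $1/4$ on some member.

**Corollary 3.4 (characterization).** For a sequence of two-component mixtures indexed by $n$, in arbitrary dimensions, the following are equivalent.

(i) For some integer $s\ge1$, $\mathcal F_{n^s}=n^{-\omega(1)}$.

(ii) For some integer $s\ge1$, $\mathcal I_{n^s}/\log n\to\infty$.

(iii) For some integer $s\ge1$ and every $A$, version (b) of Algorithm 1 on $n^s$ observations fails with probability at most $n^{-A}$ for large $n$.

For general $m$, condition (ii) for every pair of components implies (iii).

*Proof.* Apply Theorem 2.4 with $D$ an arbitrary constant multiple of $\log n$. Its first part and Lemma 2.2 show that (i) implies (ii), with $s+1$ in place of $s$. Its second part shows that (ii) implies $\varepsilon_{n^{4s}}=n^{-\omega(1)}$, and Theorem 3.2 then gives (iii). Finally, (iii) implies (i) by definition. ∎

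**Remark 3.1 (comparison with [1]).** The eigengap and separation assumptions of [1] force any two rows of the population kernel from different clusters to differ in some block. The difference is at least of order $N^{c}$ times the relative fluctuation of the squared distances. Up to a negligible error, the entries are a bounded Lipschitz function of $\log\theta_{k\ell}$. Hence, for all $k\ne\ell$, some difference $|\theta_{kr}-\theta_{\ell r}|$ exceeds the corresponding standard deviations by a power of $N$.

One landmark from cluster $r$ then separates $k$ from $\ell$, so $\varepsilon_n=N^{-\omega(1)}$ already for $n\ge\log^2N$. Theorem 3.2 therefore covers these Gaussian mixtures at the same sample size and in polynomial time. On the other hand, [1] allows non-Gaussian clusters and has a far more practical algorithm.

**Remark 3.2 (scope).** We have not optimized $K$ or the polynomial gap in Theorem 2.4. We do not claim that version (a) is efficient. The statistical query bounds of [14] suggest that the exponent of a polynomial-time version must grow with $m$.

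## A Technical lemmas

### A.1 Gaussian estimates

We use the following standard facts. Gaussian vectors need not be centered.

**(G1)** If $f\not\equiv0$ is a polynomial of degree at most two in a Gaussian vector, then $\mathbb P(|f|>Ct\|f\|_{L^2})\le e^{-t}$ for $t\ge1$. Also $\mathbb P(|f|\le t\|f\|_{L^2})\le C\sqrt t$ for $t>0$ [21].

**(G2)** A Gaussian vector satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. By the Paley–Zygmund and Markov inequalities, any two Gaussian vectors $X,X'$ satisfy, with probability at least $1/24$,
$$\|X\|^2\ge\tfrac12\mathbb E\|X\|^2\quad\text{and}\quad\|X'\|^2\le24\,\mathbb E\|X'\|^2 .$$

**(G3)** Let $X,X'$ be jointly Gaussian with second moments $M,M'$, and put $Z=M^{1/2}M'^{1/2}$. Then $\operatorname{Var}\langle X,X'\rangle\le2\|Z\|_F^2$. For $t\ge1$, the deviation of $\langle X,X'\rangle$ from its mean exceeds $C(\sqrt t\|Z\|_F+t\|Z\|)$ with probability at most $e^{-t}$. To see this, write both vectors as linear functions of $(1,g)$ with $g$ standard normal, and apply the Hanson–Wright inequality [22].

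**(G4)** For Gaussians with covariances $C_1,C_2$ and mean difference $v$, put $E=(C_1+C_2)^{-1/2}(C_1-C_2)(C_1+C_2)^{-1/2}$. Then
$$\operatorname{Bh}=\tfrac14v^\top(C_1+C_2)^{-1}v-\tfrac14\log\det(I-E^2)\ \ge\ \tfrac14\|E\|_F^2 .$$

**(G5)** If two Gaussians are within a small total variation distance $\delta$, their parameters are within $C\delta$ in the Mahalanobis and relative Frobenius norms [23]. Their log-likelihood ratio therefore has $L^2$ norm at most $C\delta$ under either law. By (G1), it exceeds $1$ in absolute value with probability at most $e^{-c/\delta}$ under either law.

*Midpoints and lifts.* Let $y$ be a linear function of a vector that is Gaussian under $P_1$ and $P_2$. Let $y$ have densities $\nu_1,\nu_2$ with affinity $\rho$. The *midpoint* $R=\sqrt{\nu_1\nu_2}/\rho$ is Gaussian. Its precision matrix is the average of the two precision matrices, so its covariance is at most twice either covariance.

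The *lift* $R_r$ draws $y\sim R$ and then draws the full vector from its conditional law under $P_r$. The two lifts are Gaussian and can be coupled with the same $y$. Since $\int(dR_r/dP_r)^2\,dP_r=\rho^{-2}$, every event $\mathcal E$ satisfies
$$R_r(\mathcal E)\le\rho^{-1}P_r(\mathcal E)^{1/2},\qquad\text{and}\qquad\operatorname{KL}(R_r\|P_r)\le2\log(1/\rho).\tag{A.1}$$
If a further variable is observed, and its conditional laws given $y$ have affinity $\rho(y)$, then the joint affinity is
$$\rho\cdot\mathbb E_{y\sim R}\,\rho(y).\tag{A.2}$$

### A.2 Overlap of squared norms

Recall that
$$\operatorname{Var}\|x\|^2=4\hat x^\top S\hat x+2\|S\|_F^2\qquad\text{for }x\sim\mathrm N(\hat x,S).\tag{A.3}$$

**Lemma A.1.** Let $P_1,P_2,R_1,R_2$ be Gaussian laws of $x$ with $R_r(\mathcal E)\le e^{D'}P_r(\mathcal E)^{1/2}$ for all events $\mathcal E$. Let $y$ be a linear function of $x$ with the same law under $R_1$ and $R_2$. Let $e_r(y)$ and $\sigma_r(y)$ be the conditional mean and standard deviation of $\|x\|^2$ under $R_r$. Suppose that $\lambda\ge1$ and that, with probability at least $1/2$,
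$$|e_1-e_2|+|\sigma_1-\sigma_2|<\lambda\min(\sigma_1,\sigma_2).\tag{A.4}$$
Then the laws of $(y,\|x\|^2)$ under $P_1$ and $P_2$ have overlap at least $\exp(-2D'-C\lambda^2)$.

If $x^{(1)}\sim R_1$ and $x^{(2)}\sim R_2$ are coupled with the same $y$, then the left side of (A.4) is at most
$$2\,\mathbb E\big[(\|x^{(1)}\|^2-\|x^{(2)}\|^2)^2\mid y\big]^{1/2}.\tag{A.5}$$

*Proof of Lemma A.1.* Let $U$ be the squared norm of a Gaussian vector, with mean $\bar u$ and standard deviation $\sigma>0$. Its sublevel sets are convex. Ehrhard's inequality [24] thus shows that $u\mapsto\Phi^{-1}(\mathbb P(U\le u))$ is concave, where $\Phi$ is the standard normal distribution function. Hence $U$ has the law of $\varphi(g)$, with $g\sim\mathrm N(0,1)$ and $\varphi$ convex and increasing.

By (G1), $\varphi(0)-\varphi(-1)\ge c\sigma$, so $\varphi'\ge c\sigma$ on $[0,\infty)$. Also $\varphi(0)\le\bar u\le\varphi(0)+\sigma$. For $t\ge0$, the point $z=\varphi^{-1}(\bar u+t\sigma)$ therefore lies in $[0,C(1+t)]$. Convexity and Chebyshev's inequality give
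$$\varphi'(z)\le\varphi(z+1)-\bar u\le\sigma\,\mathbb P(g>z+1)^{-1/2}.$$
So the density of $U$ at $\bar u+t\sigma$ is at least $ce^{-Ct^2}/\sigma$ for almost every $t\ge0$.

Apply this bound to both conditional laws on the interval of length $\min(\sigma_1,\sigma_2)$ that starts at $\max(e_1,e_2)$. Under (A.4), their overlap is at least $e^{-C\lambda^2}$. Thus every event $\mathcal E$ determined by $(y,\|x\|^2)$ has $R_1(\mathcal E)+R_2(\mathcal E^c)\ge\frac12e^{-C\lambda^2}$. The assumed comparison of $R_r$ with $P_r$ finishes the proof. ∎

### A.3 Proof of Lemma 2.2

Fix $k\ne\ell$ and regard the first $n_0-1$ observations as landmarks. Suppose one of them has label $k$. Given their positions and labels, a clustering procedure then yields a test of whether the last observation has label $k$ or $\ell$. Hence
$$\mathcal F_{n_0}\ge w_0\,\mathbb E\big[\operatorname{ov}\cdot\mathbf 1\{\text{label }k\text{ occurs among the landmarks}\}\big].$$
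Now form disjoint groups of size $n_0-1$ covering at least half of $n$ landmarks. Label $k$ occurs in some group except with probability $e^{-w_0n/2}$. The first such group has expected overlap at most $w_0^{-2}\mathcal F_{n_0}$. ∎

## B Proof of the structure theorem

### B.1 Comparison of regression functions

In this appendix, $o(\cdot)$ refers to $D\to\infty$ with $L$ fixed. Note that $\eta\le C_0D^{-9}$.

**Lemma B.1.** At a level $j\le2n$, suppose that $\rho\ge e^{-2D}$ and that (2.1) holds. Put $\zeta=\|\hat x_k\|^2-\|\hat x_\ell\|^2$. Then, for $r\in\{k,\ell\}$,
$$\mathbb E_R\hat x_r\hat x_r^\top\preceq CDT_r,\qquad\|V\|_F^2+\operatorname{Var}_R\zeta\le CD\eta\tau^2,\qquad|\mathbb E_R\zeta|\le C\sqrt D\,\tau .$$

*Proof.* The first bound follows by applying (A.1) to the Gaussian tails of linear functions of $\hat x_r$. It gives $V\preceq CDT$, and so $\|V\|_F^2\le CD\operatorname{Tr}(VT)$.

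Write $\zeta=\langle\Delta,X\rangle$ with $X=\hat x_k+\hat x_\ell$. Under $R$, the vector $X$ has second moment at most $CDT$ and covariance at most $4T$. The variance bound follows from (G3). Both $\Delta$ and $X$ are affine in $y$, which has dimension at most $2n$. By Cauchy–Schwarz,
$$|\mathbb E_R\zeta|\le|\langle\mathbb E_R\Delta,\mathbb E_RX\rangle|+|\operatorname{Tr}\operatorname{Cov}_R(\Delta,X)|\le C(\sqrt D+\sqrt n)\operatorname{Tr}(VT)^{1/2}.$$
Since $n\eta=C_0D$, this proves the last bound. ∎

### B.2 Proof of Theorem 2.3

It suffices to treat one pair, with failure probability at most $0.01/m^2$. By Markov's inequality, we may assume at the end of the argument that

$$\text{the overlap of }(y,\|x\|^2)\text{ is at most }e^{-KD/2}\text{ at every level }j\ge n.\tag{B.1}$$

Call a level *live* if $\rho\ge e^{-2D}$ and $\mathcal V_j\ne\mathbb R^p$. At a live level, $\tau>0$. Under (B.1), a pair that is adjacent at level $J$ is live there, because $y=x$ when $\mathcal V_J=\mathbb R^p$.

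For $r,s\in\{k,\ell\}$, put $t_{rs}=\operatorname{Tr}(T_rS_s)$, so that $\tau^2=\sum_{r,s}t_{rs}$. Call a live level *regular* if (2.1) holds and $t_{rk}/t_{r\ell}\in[1/96,96]$ for both values of $r$.

*Control of irregular levels.* The next landmark $a$ reveals $\langle a,x\rangle$. Given $y$, its law under $P_s$ is $\mathrm N(\langle a,\hat x_s\rangle,\sigma_s^2)$ with $\sigma_s^2=a^\top S_sa$. By (A.2), the affinity is multiplied by
$$\Big(\frac{2\sigma_k\sigma_\ell}{\sigma_k^2+\sigma_\ell^2}\Big)^{1/2}\,\mathbb E_R\exp\Big(-\frac{\langle a,\Delta\rangle^2}{4a^\top Sa}\Big).\tag{B.2}$$
With probability at least $w_0$, the landmark has any prescribed label $r$, and then its second moment is $T_r$.

If a ratio condition fails, (G2) shows that with probability at least $w_0/24$ the two variances differ by a factor of at least $2$.

If (2.1) fails, then $\operatorname{Tr}(VT_r)\ge\eta\tau^2/2$ for some $r$. With probability at least $w_0/24$ we then have $a^\top Va\ge\eta\tau^2/4$ and $a^\top Sa\le24\tau^2$. In that event, (G2) applied to $\langle a,\Delta(y)\rangle$ bounds the expectation in (B.2) by $1-c\eta$.

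So at each live irregular level, $\rho$ is multiplied by at most $1-c\eta$ with conditional probability at least $c$. At most $CD/\eta$ such drops can start from live levels. The expected number of live irregular levels is therefore at most $CD/\eta=Cn/C_0$, with $C$ independent of $C_0$. Fix $C_0$ so that this is at most $0.005n/m^2$.

*Control of the remaining levels.* Let $j_0\ge n$ be the first regular level. Call a level $j\ge j_0$ *flat* if $b\le\tau/D$, and *steep* if $\tau(j)\le e^{-D^2}\tau(j_0)$.

A new landmark subtracts $S_saa^\top S_s/(a^\top S_sa)$ from $S_s$. At a nonflat level, some $r,s$ satisfy $\|T_r^{1/2}S_sT_r^{1/2}\|\ge\tau^2/(4D^2)$. For a landmark with label $r$,
$$\mathbb E\,a^\top S_sT_rS_sa=\|T_r^{1/2}S_sT_r^{1/2}\|_F^2\ge\frac{\tau^4}{16D^4},\qquad\mathbb E\,a^\top S_sa\le\tau^2 .$$
By (G2), the nonincreasing quantity $\tau^2$ is multiplied by at most $1-cD^{-4}$ with conditional probability at least $c$. So the expected number of levels that are neither flat nor steep is at most $CD^6=o(n)$.

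It remains to prove (2.2) at a regular level that is flat or steep. Suppose that (2.2) fails there. We apply Lemma A.1 to the lifts $R_k,R_\ell$, with $D'=2D$, and contradict (B.1).

*Flat levels.* Apply (G3) to $X=X'=S_s^{1/2}\hat x_r$ under $\nu_r$, with $t=5D$. The deviation bound is $C(\sqrt D\,b\tau+Db^2)=o(\tau^2)$. By (A.1), with $R$-probability $1-o(1)$,
$$\hat x_r^\top S_s\hat x_r=t_{rs}-\operatorname{Tr}(S_rS_s)+o(\tau^2)\qquad\text{for all }r,s.\tag{B.3}$$
Since $S\preceq T$, (2.1) also gives $\|S^{1/2}\Delta\|=o(\tau)$ with probability $1-o(1)$. Comparing (B.3) for $(r,s)=(\ell,k)$ and $(k,k)$, we get
$$t_{\ell k}\le t_{kk}+\operatorname{Tr}(S_kS_\ell)+o(\tau^2)\le t_{kk}+t_{k\ell}+o(\tau^2).$$
The ratio conditions now imply $t_{kk}\asymp\tau^2$. By symmetry, $t_{\ell\ell}\asymp\tau^2$.

By (A.3) and (B.3), both conditional standard deviations of $\|x\|^2$ are of order $\tau$. The conditional means differ by $v_k-v_\ell+\zeta$. By Lemma B.1, this is at most $CL\sqrt D\,\tau$ in absolute value with probability $1-o(1)$. Lemma A.1 gives overlap at least $e^{-CL^2D}$, which contradicts (B.1) for large $K$.

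*Steep levels.* Couple the lifts with the same $y$. By Lemma B.1, (A.3) and $b\le\tau$, their squared norms differ by at most $CLD\tau$ in $L^2$.

Let $y_0$ be the projection at level $j_0$. Since $j_0$ is regular, we may assume, after exchanging $k$ and $\ell$ if necessary, that $t_{kk}(j_0)\ge c\tau(j_0)^2$. Consider the quadratic polynomial
$$f=\|x\|^2-\mathbb E_{R_k}[\|x\|^2\mid y_0].$$
By (A.3) at level $j_0$, we have $\mathbb E_{P_k}f^2\ge2t_{kk}(j_0)$. Hence (G1) and (A.1) give
$$R_k\big(|f|\le e^{-9D}\tau(j_0)\big)\le Ce^{2D-9D/4}=o(1).$$
The polynomial $\operatorname{Var}_{R_k}(\|x\|^2\mid y_0)$ has mean $\mathbb E_{R_k}f^2\ge\frac12e^{-18D}\tau(j_0)^2$. By (G1), with probability $1-o(1)$ its square root exceeds
$$e^{-10D}\tau(j_0)\ge e^{D^2-10D}\tau .$$
By Markov's inequality, the quantity (A.5) for $y_0$ is at most $e^D\tau$ with probability $1-o(1)$. Thus Lemma A.1 applies to $y_0$ with $\lambda=1$. The overlap at level $j_0$ is at least $ce^{-4D}$, which again contradicts (B.1). ∎

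## C Proof of the explicit criterion

Suppose first that the bandwidth is zero. Part (i) then follows from $\operatorname{ov}\ge\rho^2/2$. For part (ii), Cauchy–Schwarz and (G4) give $\mathcal I_n\le5\operatorname{Bh}(P_1,P_2)$, and the distances to $p+1$ landmarks determine $x$.

Otherwise rescale so that $h=1$, and place the origin at $(\mu_1+\mu_2)/2$. Put
$$\Theta=\Sigma(\Sigma+I)^{-1}=I-\Lambda,\qquad\tilde x=\Lambda^{-1/2}x,\qquad z=\tilde x+\xi,$$
where $\xi\sim\mathrm N(0,I)$ is independent of $x$. Write $\operatorname{Bh}(z)$ for the Bhattacharyya distance between the two laws of $z$. It is the first term of (2.3). Let $C_1,C_2\succeq I$, $v$ and $E$ be the objects of (G4) for $z$.

### C.1 Proof of Theorem 2.4(i)

Here $\|\Theta\|_F^2=n'$ and $\operatorname{Bh}(z)\le D$.

*Conditional laws given $z$.* Put $\bar C=(C_1+C_2)/2$ and $F=\bar C^{-1/2}(I-E^2)^{-1/2}$. Then
$$C_{1,2}^{-1}=F(I\mp E)F^\top,\qquad\bar C^{-1}=F(I-E^2)F^\top,\qquad\|F\|\le1 .$$
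Under $P_r$, the vector $\tilde x$ has conditional mean $z-C_r^{-1}(z-\mathbb E_rz)$ and conditional covariance $\tilde S_r=I-C_r^{-1}$. Let $g(z)$ be the difference of the two conditional means. Under the midpoint law of $z$, it has mean $\bar C^{-1}v$ and covariance $4FE^2F^\top$. By (G4),
$$\mathbb E\|g(z)\|^2\le CD,\qquad\|\tilde S_r-(I-\bar C^{-1})\|_F^2\le CD.\tag{C.1}$$

Let $\Gamma=\Sigma(\Sigma+I)$. The matrices $\bar C$ and $I+\Gamma/2$ differ by rank one. So $\tilde S_r$ is within $C\sqrt D$, in Frobenius norm, of $\Gamma(\Gamma+2I)^{-1}$. The latter matrix lies between $\Theta/2$ and $2\Theta$.

Put $\Theta_r=\Lambda^{1/2}\Sigma_r\Lambda^{1/2}$. Since $\Sigma_1+\Sigma_2+2\Lambda\preceq2\Lambda^{-1}$, we have $\|\Theta_1-\Theta_2\|_F\le2\|E\|_F$. Also $\|\Theta-\Theta_1-\Theta_2\|_F\le1$. Hence $\|\Theta_r-\Theta/2\|_F\le C\sqrt D$. As $n'/D$ is large,
$$\operatorname{Tr}(\Theta_s\tilde S_r)\ge n'/5,\qquad\|\Theta_r\|_F^2\ge n'/5\qquad\text{for all }r,s.\tag{C.2}$$

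*Control of the linear observations.* Let $H$ have columns $\Lambda^{1/2}a_j$, $j\le n$. Put $y=H^\top\tilde x=(\langle a_j,x\rangle)_j$. The distances are functions of $(y,\|x\|^2)$. Given their labels, the columns of $H$ are independent and Gaussian, with second moments at most $\Theta$. So (C.1) and (G3) give
$$\mathbb E\|H^\top g(z)\|^2\le CnD,\qquad\mathbb E\|H^\top(\tilde S_1-\tilde S_2)H\|_F^2\le C(n^2+nn')D .$$
The term $nn'$ comes from the means of the diagonal entries.

Let $H_0$ be $H$ with its columns centered given their labels. For a unit vector $\upsilon$, the variable $\|\tilde S_r^{1/2}H_0\upsilon\|^2$ has mean at least $n'/5$, by (C.2). By (G3) and a $1/4$-net, with probability $0.99$ its deviation is at most $C(\sqrt{nn'}+n)$ for all $\upsilon$. Since $\|H-H_0\|\le\sqrt n$, we obtain $H^\top\tilde S_rH\succeq cn'I$.

Now take $n'/(nD)$ large, and use Markov's inequality and (G4). With probability at least $1/2$ over the landmarks, the conditional laws of $y$ given $z$ have Bhattacharyya distance at most $1$ on a set of midpoint probability at least $1/2$. Fix such landmarks. By (A.2), the affinity of $(y,z)$ is at least $ce^{-D}$. Let $R_1,R_2$ be the lifts to $(x,\xi)$ of the midpoint law of $(y,z)$.

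*Control of the squared norm.* Consider
$$f=\|x\|^2-z^\top\Lambda\Theta z=x^\top\Lambda x-2\langle\Lambda^{1/2}x,\Theta\xi\rangle-\xi^\top\Lambda\Theta\xi .$$
Its two means differ by $\operatorname{Tr}\Lambda(\Sigma_1-\Sigma_2)$, which is at most $\sqrt{Dn'}$ in absolute value. By (G3), its deviation under $P_r$ exceeds $C(\sqrt{tn'}+t)$ with probability at most $3e^{-t}$. By (A.1),
$$\|f-\mathbb E_{P_r}f\|_{L^2(R_r)}\le C\sqrt{Dn'} .$$
Couple the lifts with the same $(y,z)$. Their squared norms $\|x\|^2$ then differ by at most $C\sqrt{Dn'}$ in $L^2$.

*Conclusion.* By (A.1), $\operatorname{KL}(R_r\|P_r)\le CD$. So at most $CD$ eigenvalues of $\Sigma_r^{-1}\operatorname{Cov}_{R_r}(x)$ are below $1/2$. Thus $\operatorname{Cov}_{R_r}(x\mid y)$ dominates $\Sigma_r/2$ minus a matrix of rank at most $n+CD$. The ordered eigenvalues of $\Sigma_r$ dominate those of $\Theta_r\preceq I$. By (A.3) and (C.2),
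$$\operatorname{Var}_{R_r}(\|x\|^2\mid y)\ge\tfrac12\big(\|\Theta_r\|_F^2-n-CD\big)\ge cn' .$$
Lemma A.1 and (A.5), with $\lambda=C\sqrt D$, give overlap at least $e^{-CD}$. ∎

### C.2 Proof of Theorem 2.4(ii)

Here $\|\Theta\|_F^2=n$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues at least $1$. Put
$$U=\min(\Sigma,I),\quad W=\Sigma^{-1}U,\quad\Psi=\Sigma^{-1/2}(\Sigma_1-\Sigma_2)\Sigma^{-1/2},\quad\phi=\|U^{1/2}\Psi U^{1/2}\|_F,$$
where the minimum is taken eigenvalue by eigenvalue. Then
$$\operatorname{rank}\Pi\le\|U\|_F^2\le4n,\qquad\|\Psi\|\le1,\qquad I-W=(I-W)\Pi .$$
Write $u=\Sigma^{-1/2}x$. Its second moment is at most $I$ under either component.

Let $M$ be a large constant multiple of $n^3$. With probability $0.99$, a block of $CM$ landmarks contains disjoint sets of points that supply

- $M$ differences between a point of cluster 1 and a point of cluster 2;
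- $M$ differences within each of the two clusters;
- one further point $a$ of cluster 1.

Let $y$ be the projection of $x$ onto the span of these differences. It is a function of the distances. The tests below may use the parameters and the landmark positions.

*Recovery of the leading directions.* Write the between-cluster differences as $\Sigma^{1/2}g_i$, so that $\mathbb Eg_ig_i^\top=I$. The numbers $\langle g_i,\Sigma u\rangle$ are linear in $y$. Regressing them on the vectors $\Pi g_i$ yields the vector $(\Pi\Sigma+Y)u$, where
$$Y=\Big(\frac1M\sum_i\Pi g_ig_i^\top\Pi\Big)^{-1}\frac1M\sum_i\Pi g_ig_i^\top(I-\Pi)U ,$$
and the inverse is taken on the range of $\Pi$. The two averages have means $\Pi$ and $0$. By (G2), their mean squared Frobenius deviations are at most $Cn^2/M$. So $\|Y\|_F\le n^{-1/2}$ with probability $0.99$.

*Control of $\phi$.* Put $\hat U=U-(I-W)Y$. For any of our differences $\Sigma^{1/2}g$, the quantity
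$$\langle g,\hat Uu\rangle=\langle g,\Sigma u\rangle-\langle g,(I-W)(\Pi\Sigma+Y)u\rangle$$
is linear in $y$. Write the within-cluster differences as $\sqrt2\,\Sigma^{1/2}g_i^{(r)}$, and define the symmetric matrix $Z$ by
$$u^\top Zu=\frac1M\sum_i\Big(\langle g_i^{(1)},\hat Uu\rangle^2-\langle g_i^{(2)},\hat Uu\rangle^2\Big).$$
Given $Y$, we have $\mathbb EZ=\hat U^\top\Psi\hat U$. By (G2) and (G3),
$$\mathbb E\|Z-\mathbb EZ\|_F^2\le Cn^2/M,\qquad\operatorname{Var}\operatorname{Tr}(Z\Psi)\le Cn/M .$$
Also $\|\hat U-U\|_F\le n^{-1/2}$ and $\operatorname{Tr}(U\Psi U\Psi)=\phi^2$. So with probability $0.99$,
$$\operatorname{Tr}(Z\Psi)\ge\phi^2-C,\qquad\|Z\|_F\le\phi+C .$$
The form $u^\top Zu$ is a quadratic form in $y$, and the two covariances of $u$ sum to at most $I$. Cauchy–Schwarz and (G4) therefore give $\operatorname{Tr}(Z\Psi)\le2\|Z\|_F\operatorname{Bh}(y)^{1/2}$. Hence
$$\phi^2\le C(1+\operatorname{Bh}(y)).\tag{C.3}$$

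*Control of $\operatorname{Bh}(z)$.* We have $z=\Theta^{-1/2}\Sigma u+\xi$. Compare it with $z'=\Theta^{-1/2}(\Pi\Sigma+Y)u+\xi$, for which $\operatorname{Bh}(z')\le\operatorname{Bh}(y)$. The difference $z-z'$ is a matrix of bounded norm applied to $u$. Thus the covariances of $z$ and $z'$ are comparable within constant factors under each component, and their mean differences agree within $O(1)$. The mean term of (G4) for $z$ is therefore at most $C(1+\operatorname{Bh}(z'))$.

Write the ordered eigenvalues of $C_2^{-1}C_1$ as $e^{2s_i}$, and define $s_i'$ in the same way for $z'$. By the Courant–Fischer theorem, $|s_i-s_i'|\le C'$ for a constant $C'\ge1$. The covariance term of (G4) is $\frac12\sum_i\log\cosh s_i$, and $\|E\|_F^2=\sum_i\tanh^2s_i$. Treating $|s_i|\le2C'$ and $|s_i|>2C'$ separately gives
$$\operatorname{Bh}(z)\le C\big(1+\operatorname{Bh}(z')+\|E\|_F^2\big).$$

The eigenvalues of $E$ lie in $[-1,1]$. They are the generalized eigenvalues of $\Sigma_1-\Sigma_2$ relative to $\Sigma+2\Lambda-\mu\mu^\top$. On $\mu^\perp$, the latter form equals $\Sigma+2\Lambda\succeq W^{-1}$. Interlacing gives $\|E\|_F^2\le2+\phi^2$. With (C.3),
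$$\operatorname{Bh}(z)+\phi^2\le C(1+\operatorname{Bh}(y)).\tag{C.4}$$

*Conclusion.* Call the block *good* if all the events above hold. On a good block with $\operatorname{Bh}(y)\ge3D$, the overlap is at most $e^{-3D}$.

If instead $\operatorname{Bh}(y)<3D$, then (C.4) and the hypothesis make $|\operatorname{Tr}\Theta\Psi|$ a large multiple of $\sqrt{nD}$. The same holds for $|\operatorname{Tr}U\Psi|$. Indeed, $0\preceq I-\Theta U^{-1}\preceq U$ implies $|\operatorname{Tr}(U-\Theta)\Psi|\le\|U\|_F\,\phi$.

With $u'=\Sigma^{-1/2}(x-a)$, the distances determine
$$\|x-a\|^2-\big\|\Sigma^{-1/2}(I-W)^{1/2}(\Pi\Sigma+Y)u'\big\|^2=u'^\top U'u' ,$$
where $U'-U$ has trace norm at most $4\sqrt n\|Y\|_F+\|Y\|_F^2\le5$. With $a$ treated as random, the two means of this statistic differ by $\operatorname{Tr}U\Psi+O(1)$. By (G3) and $D\le n$, its deviation exceeds $C\sqrt{nD}$ with probability at most $e^{-3D}$. Thresholding shows that the overlap, averaged over $a$, is at most $2e^{-3D}$.

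Among $CD$ independent blocks, one is good except with probability $e^{-3D}$. Using the first good block gives $\varepsilon^{12}_{n'}\le3e^{-3D}\le e^{-D}$. ∎

## D Analysis of the clustering algorithm

By Lemma 2.2, it suffices to prove Theorem 3.2 under the hypothesis on $\varepsilon_n$. For large $N$, the choices in Algorithm 1 ensure that $n\ge D^{10}$ and $N_1\ge n^2D^9$. They also ensure that $w_0N_1/2$ observations suffice for the learner in dimension at most $2n$.

Fix a run whose landmarks satisfy Theorem 2.3. The value of $L$ is chosen later, and no constant $C$ below depends on it. Fix a round and a nonempty set $\mathcal S$ of labels. We analyze Steps 2–4 on the piece formed by the clusters in $\mathcal S$.

Suppose that the learner succeeds. For each $\alpha$, choose $k(\alpha)\in\mathcal S$ with $\nu_{k(\alpha)}$ within $\delta$ of $\hat\nu_\alpha$. Write $k\sim\ell$ if $k$ and $\ell$ are equal or adjacent, and put
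$$\tau_*=\max_{k\sim\ell}\tau_{k\ell},\qquad\omega_*=\max_{k\sim\ell}\big(\sqrt D\,\tau_{k\ell}+Db_{k\ell}\big),$$
with the maxima taken within $\mathcal S$.

### D.1 Regions and regression

**Lemma D.1.** Let $\ell\in\mathcal S$ and $y\sim\nu_\ell$. Except with probability $Ce^{-D}$, the following hold for all $\alpha$.

(i) If $\hat\nu_\alpha$ is within $\delta$ of $\nu_\ell$, then $y\in G_\alpha$.

(ii) If $y\in G_\alpha$ and $k=k(\alpha)$, then $k\sim\ell$ and
$$\nu_\ell(y)\le e^{D+2}\nu_k(y),\qquad\nu_\ell(y)\le e^{D/2+1}R_{k\ell}(y).\tag{D.1}$$

*Proof.* By Markov's inequality, $\max_\alpha\hat\nu_\alpha\le e^{D-1}\nu_\ell$ except with probability $Ce^{-D}$. By (G5), every output close to $\nu_\ell$ is at least $\nu_\ell/e$ except with probability $Ce^{-cD^2}$. This proves (i). It also shows that $\hat\nu_\alpha\ge e^{-D-1}\nu_\ell$ when $y\in G_\alpha$.

The set where this last inequality holds and $\nu_k<\hat\nu_\alpha/e$ has $\nu_\ell$-measure at most $e^{D+1-cD^2}$, again by (G5). This gives the first bound in (D.1), which implies the second. If $k\not\sim\ell$, the first bound holds with probability at most $e^{D/2+1}\rho_{k\ell}\le e^{1-3D/2}$. ∎

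**Lemma D.2.** Let $k=k(\alpha)$ and $Q_k(y,y')=\langle\hat x_k(y),\hat x_k(y')\rangle$. With probability $1-o(1)$ over the regression fold,
$$\|\hat Q_\alpha-Q_k\|_{L^2(\nu_k\otimes\nu_k)}\le C\tau_*/D^3.\tag{D.2}$$

*Proof.* We may assume that Lemma D.1 holds for all points of the piece in the fold. Condition on their labels and projections. A kept pair has labels $\ell,\ell'\sim k$, and its response is $Q_k(y,y')+\beta+\xi$, where
$$\beta=\langle\hat x_\ell(y),\hat x_{\ell'}(y')\rangle-Q_k(y,y').$$
The noises $\xi$ are independent and centered, with variances
$$\sigma^2=\hat x_\ell(y)^\top S_{\ell'}\hat x_\ell(y)+\hat x_{\ell'}(y')^\top S_\ell\hat x_{\ell'}(y')+\operatorname{Tr}(S_\ell S_{\ell'}).$$

Substitute $\hat x_\ell=\hat x_k-\Delta_{k\ell}$, and likewise for $\ell'$. Under $R_{k\ell}\otimes R_{k\ell'}$, Lemma B.1 gives
$$\mathbb E\beta^2\le CD\operatorname{Tr}\big((V_{k\ell}+V_{k\ell'})T_k\big)+C\|V_{k\ell}\|_F\|V_{k\ell'}\|_F\le CD\eta\tau_*^2 .$$
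The first term of $\sigma^2$ has mean at most $CD\operatorname{Tr}(T_kS_{\ell'})+2\|V_{k\ell}\|_F\|S_{\ell'}\|_F$, and the second is symmetric. Since $\|S_\ell\|_F,\|S_{\ell'}\|_F\le\tau_*$, we get $\mathbb E\sigma^2\le CD\tau_*^2$.

Both $\beta$ and $\sigma^2$ are quadratic polynomials. Apply (G1) and (G2) with $t=3D$, and transfer the bounds through (D.1). Except with probability $CNe^{-D}$, all kept pairs satisfy
$$|\beta|\le C\tau_*/D^3,\qquad\sigma^2\le CD^2\tau_*^2 .$$

Least squares projects onto a space of dimension at most $4n^2$ that contains $Q_k$. By Markov's inequality, with conditional probability at least $1-1/D$,
$$\sum_{\text{kept pairs}}(\hat Q_\alpha-Q_k)^2\le C(N_1D^{-6}+n^2D^3)\tau_*^2\le CN_1D^{-6}\tau_*^2 .$$

With probability $1-o(1)$ there are at least $cN_1$ pairs with labels $(k,k)$, and all of them are kept. We use the small-ball argument of [25]. By (G1), each function $Q$ that is affine in each argument satisfies $|Q|\ge c\|Q\|_{L^2}$ with $\nu_k\otimes\nu_k$-probability at least $1/2$. These events form a class of VC dimension $O(n^2)=o(N_1)$. So, with probability $1-o(1)$ and uniformly in $Q$, the sum of $Q^2$ over these pairs is at least $cN_1\|Q\|_{L^2}^2$. Taking $Q=\hat Q_\alpha-Q_k$ proves (D.2). ∎

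**Lemma D.3.** Suppose that (D.2) holds for all $\alpha$. There are numbers $\kappa_\alpha$ and a constant $C_*$ such that a fresh $x\sim P_\ell$, with $\ell\in\mathcal S$, satisfies
$$|f_\alpha(x)-v_\ell-\kappa_\alpha|\le C_*\omega_*\qquad\text{whenever }y\in G_\alpha,\tag{D.3}$$
except with probability $Ce^{-D}$.

*Proof.* With $k=k(\alpha)$, write
$$f_\alpha(x)-v_\ell=\big[\|x\|^2-\|\hat x_\ell\|^2-v_\ell\big]+\big[\|\hat x_\ell\|^2-\|\hat x_k\|^2\big]+(Q_k-\hat Q_\alpha)(y,y).$$
The first bracket is the centered version of $\langle2\hat x_\ell+u,u\rangle$. By (G3), it is at most $C\omega_*$ in absolute value except with probability $e^{-D}$. For $k\sim\ell$, Lemma B.1 and (G1) bound the second by $C\sqrt D\,\tau_*$ outside a set of $R_{k\ell}$-measure $e^{-3D}$.

In standardized coordinates for $\nu_k$, the norm in (D.2) is the Frobenius norm of the coefficient matrix. So the last term has standard deviation at most $C\tau_*/D^3$ under $\nu_k$. It is within $C\tau_*$ of its mean $\kappa_\alpha$ outside a set of $\nu_k$-measure $e^{-3D}$. Now apply (D.1). ∎

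### D.2 Proof of Theorem 3.2

Suppose that all remaining points of the piece satisfy Lemma D.1 and (D.3), and that the points of the regression fold satisfy Lemma D.1. Suppose also that each cluster has at least $w_0N/2$ remaining points.

*A piece with one cluster.* Every point lies in every $G_\alpha$. So all $f_\alpha$ equal one quadratic polynomial $f$, which is independent of the remaining points. Let $\sigma$ be its standard deviation. If $\sigma=0$, then $\lambda=0$ and the cut is rejected.

Otherwise, except with probability $e^{-cN}$, the empirical distribution function of $f$ is uniformly within $w_0/100$ of the true one. By Chebyshev's inequality, a gap with $w_0N/4$ points on each side has length $\lambda\le C\sigma$. By (G1), an interval of length $2C\sigma/L_0$ contains fewer than $w_0N/4$ points when $L_0$ is a large constant. The cut is again rejected.

*A piece with several clusters.* The dissimilarity $d$ is finite within clusters. Whenever it is finite, (D.3) gives
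$$\big|\,d(i,j)-|v_{\pi(i)}-v_{\pi(j)}|\,\big|\le2C_*\omega_* .$$
If $\lambda=\infty$, the components are unions of clusters and the cut is accepted.

If $\lambda<\infty$, Lemma D.1(ii) shows that every cluster in $\mathcal S$ is adjacent to another one. Since $\tau_{kk}\le2\tau_{k\ell}$ and $b_{kk}\le2b_{k\ell}$, (2.2) yields a pair with $|v_k-v_\ell|\ge L\omega_*/2>0$. The values $v_k$, $k\in\mathcal S$, thus have a gap of length at least $L\omega_*/(2m)$. Every spanning tree crosses this gap, so
$$\lambda\ge\big(L/(2m)-2C_*\big)\omega_* .$$
Choose $L=8mC_*L_0$. Then all within-cluster dissimilarities are below $\lambda/L_0$. The cut is accepted and splits no cluster.

By induction, after $m$ rounds the pieces are the true clusters, restricted to the points outside the block.

*Conclusion.* Call a run *good* if its landmarks satisfy Theorem 2.3 and if, for every round and every $\mathcal S$, the learner succeeds, the regression fold satisfies Lemma D.1, and (D.2) holds. This event depends only on the run's own block and randomness. So the runs are good independently. Each is good with probability at least $0.9$, for a suitable fixed confidence level in Proposition 3.1. By Hoeffding's inequality, at least $0.6B$ runs are good except with probability $e^{-D}$.

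In each round, the remaining points are independent of the folds already used. A union bound over runs, rounds, sets $\mathcal S$ and points shows that all good runs are correct, except with probability $CB(Ne^{-D}+e^{-cN})$.

Two points of the same cluster then receive at least $0.6B-2>B/2$ votes. Two points of different clusters receive at most $0.4B$. The total failure probability is at most $N^{-A}$ for large $N$. Apart from the learner, all steps take polynomial time. ∎

## E Proof of Theorem 3.3

Put $\beta=\log^2p$. Let $J_0$ be diagonal, with $p/2$ entries equal to $1$ and $p/2$ equal to $-1$. For $O\in SO(p)$, put $B=\beta p^{-1/2}OJ_0O^\top$, so that $\|B\|_F=\beta$. The two clusters are
$$x=\Upsilon z,\qquad z\sim\mathrm N(0,I\pm B),\qquad\Upsilon=\operatorname{diag}(\upsilon,\upsilon^2,\dots,\upsilon^p),$$
where $\upsilon>0$ is sufficiently small in terms of $p$. The separated scales let the distances reveal approximate coordinates, in which a tailored procedure can use its knowledge of $B$.

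### E.1 The tailored procedure

Split the sample into five blocks, each consisting of two halves of size $C'p$. We build from each block a classifier with error at most $e^{-c\beta}$, up to exchanging the labels. Each pair of observations lies outside at least three blocks, and the first of those decides whether the pair is joined. A union bound then proves (i).

*Recovery of coordinates.* Fix a small constant $\gamma>0$. Let $\bar z$ and $\hat S$ be the sample mean and covariance of $z$ on the first half. For large $C'$, we have $\|\bar z\|\le1$ and $\|\hat S-I\|\le\gamma$ except with probability $e^{-cp}$.

Write $\Upsilon\hat S\Upsilon=\hat O\hat\Lambda\hat O^\top$ with decreasing eigenvalues, fixing the signs from the distances within the first half. The distances determine the whitened principal components
$$z'=M(z-\bar z),\qquad M=\hat\Lambda^{-1/2}\hat O^\top\Upsilon .$$
Since $M\hat SM^\top=I$, we have $\|M\|^2\le1/(1-\gamma)$ and $|\det M|\ge(1+\gamma)^{-p/2}$. Since $\hat\Lambda_{ii}\ge(1-\gamma)\upsilon^{2i}$, we have $|M_{ij}|\le2\upsilon$ for $j>i$.

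For small $\upsilon$ it follows that $\prod_i|M_{ii}|\ge(1+2\gamma)^{-p/2}$, and hence $\sum_i|M_{ii}|\ge(1-\gamma)p$. So some diagonal sign matrix $\varsigma_0$ satisfies
$$\|\varsigma_0M-I\|_F^2=\|M\|_F^2-2\sum\nolimits_i|M_{ii}|+p\le4\gamma p.\tag{E.1}$$

*Recovery of signs.* For each diagonal sign matrix $\varsigma$, put $f_\varsigma=z'^\top\varsigma B\varsigma z'$. Its standard deviation within either cluster is at most $C\beta$. Its two cluster means differ by $2\operatorname{Tr}(M^\top\varsigma B\varsigma MB)$. By (E.1) and $\|B\|=\beta/\sqrt p$, for $\varsigma=\varsigma_0$ this difference is at least
$$2\beta^2(1-6\sqrt\gamma)\ge\beta^2 .$$

On the second half, the lower and upper empirical quartiles of $f_\varsigma$ lie within $C\beta$ of the smaller and larger cluster means. By Hoeffding's inequality, for large $C'$ this holds for all $2^p$ sign matrices except with probability $e^{-cp}$.

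Choose the $\varsigma$ with the largest interquartile range, and threshold $f_\varsigma$ at the midpoint of its quartiles. Its cluster means differ by at least $\beta^2/2$. By (G1), the error is at most $e^{-c\beta}$.

### E.2 Impossibility for a universal procedure

Suppose that a procedure fails with probability at most $1/4$ on every member. Given $N-1$ labeled observations, it classifies a new point according to whether that point is grouped with the first observation. Let $\psi:\mathbb R^p\to[0,1]$ be the resulting probability of answering $+$, as a function of $z$. Put
$$\operatorname{adv}(\psi,B)=\mathbb E_{\mathrm N(0,I+B)}\psi-\mathbb E_{\mathrm N(0,I-B)}\psi .$$
Take $O$ Haar distributed. The advantage has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$.

Now fix $\psi$. The advantage is odd in $B$, and the law of $B$ is symmetric, so its mean is zero. By Pinsker's inequality it is $C$-Lipschitz in $B$ for the Frobenius norm, and hence $C\beta/\sqrt p$-Lipschitz in $O$. Concentration on $SO(p)$ [22, Section 5.2] gives
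$$\mathbb P\{\operatorname{adv}(\psi,B)\ge1/4\}\le\exp(-cp^2/\beta^2).$$

By data processing, the mutual information between $B$ and the labeled sample is therefore at least $cp^2/(3\beta^2)-\log2$. It is also at most
$$N\max\operatorname{KL}\big(\mathrm N(0,I\pm B)\,\|\,\mathrm N(0,I)\big)\le N\beta^2 .$$
Hence $N\ge cp^2/\beta^4$, which proves (ii). ∎
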